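# Threshold Guessing Has a Quasi-Polynomial Price on Well-Conditioned Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Threshold guessing accelerates sparse decision tree optimization by allowing only the splits that occur in a reference ensemble (McTavish et al. 2022). Its known guarantee compares the output with other trees on those same splits. How does the output compare with a tree that may split anywhere? We study this question for population loss and jointly Gaussian features whose covariance has condition number $\kappa$.

At $\kappa=1$, guessing costs no extra leaves. For every $\kappa>1$ and every $a<(\kappa+1)^2/(4\kappa)$, we construct examples with an error-free reference ensemble and an $s$-leaf tree of arbitrarily small loss, in which any tree on the guessed thresholds needs $\exp((\ln s)^a)$ leaves to beat a fair coin by a constant. We then prove that the price is never worse than quasi-polynomial. For any reference model $T$, any $s$-leaf tree $t$ and any $\gamma\in(0,1)$, some tree on the thresholds of $T$ has $\exp(O(\sqrt\kappa\log s/\gamma)^{2\kappa+3})$ leaves and loss $O(\sqrt\kappa)(\mathcal L(t)+\mathcal L(T))+\gamma$. Among bounds that do not depend on the number of features, the factor $\sqrt\kappa$ and the exponent are both optimal up to constant factors. In short: *for Gaussian features, a little correlation can make guessing expensive, and the condition number says how expensive.*

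## 1 Introduction

Continuous features are a major obstacle to finding optimal decision trees, since each one contributes up to one candidate split per observation. McTavish et al. (2022) deal with this by training a boosted ensemble and discarding every threshold that the ensemble does not need. In their experiments, this guess has the largest effect on running time of the three that they propose.

Their Theorem 4.1 shows that the best tree on the remaining thresholds is as good as any tree that reproduces the ensemble on the reduced data. It makes no comparison with trees that use a discarded threshold. For arbitrary data no such comparison is possible, because a discarded feature could be a copy of the label.

One would hope that this is the only kind of failure. Suppose that the features are Gaussian and far from collinear, so that each retains substantial variance given all the others. If a sparse tree and the reference model are both accurate, must there be a sparse, accurate tree on the thresholds of the reference model?

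We give three answers, in terms of the condition number $\kappa$ of the covariance.

1. **Any $\kappa>1$ allows a superpolynomial increase in leaves**, even with an error-free reference. A feature that is weakly correlated with a rare event can rule that event out cheaply. An ensemble does not need this shortcut, but a single tree does.
2. **For fixed $\kappa$, the increase is at most quasi-polynomial**, if we accept a factor $O(\sqrt\kappa)$ and a fixed additive term in the loss. The bound depends on neither the number of features nor the size of the ensemble.
3. **The dependence on $\kappa$ has the right order.** The exponents of $\log s$ in the upper and lower bounds differ by a factor of less than 8. The factor $\sqrt\kappa$ in the loss is necessary for any size bound that is independent of the number of features.

## 2 Related Work

Our results concern restricted sets of splits, and our proofs draw on the analysis of Boolean functions and of Gaussian measures.

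**Restricting the splits of a tree.** The closest work is McTavish et al. (2022). When a tree must agree with a model at every point of the feature space, the model's own thresholds suffice. Born-again trees (Vidal and Schiffer 2020) and the compression method of McTavish et al. (2026) rely on this. Our examples show that it fails badly for approximate agreement, even under a well-conditioned Gaussian.

Lin et al. (2020) show that bucketization can sacrifice optimality, and Ordyniak and Szeider (2021) observe that a smallest tree may need more than a minimal separating set of features. Komusiewicz et al. (2023) separate the sizes of trees and ensembles when all splits are allowed. These results concern worst-case datasets. Blanc, Lange and Tan (2020) round thresholds to a fine grid under a product distribution, whereas a guessed grid may be coarse or omit features entirely. We know of no earlier comparison between threshold guessing and the unrestricted optimum under a model of dependent features.

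**Sources of the techniques.** Our main example is the tribes function of Ben-Or and Linial (1985), with one correlated feature added per tribe. The upper bound uses hypercontractivity to find a useful variable, in the manner of Kahn, Kalai and Linial (1988). Lemma A.2 adapts the comparison of two independent runs by Benjamini, Schramm and Wilson (2005); see also O'Donnell et al. (2005). Light edges come from Sleator and Tarjan (1983), and bounding size through the number of unusual answers follows Ehrenfeucht and Haussler (1989). We write the distribution as a mixture of products by the Hubbard–Stratonovich transform, as Bauerschmidt and Bodineau (2019) do for spin systems. Lemma A.1 passes through a form of the noise stability inequality of Borell (1985).

## 3 Notation and Objectives

Let $(X,Y)$ be a random observation with $X\in\mathbb R^M$ and $Y\in\{0,1\}$. For classifiers $f$ and $g$, write
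$$\mathcal L(f)=\Pr[f(X)\ne Y],\qquad \operatorname{dist}(f,g)=\Pr[f(X)\ne g(X)].$$
A tree $t$ splits on tests $x_j\le\tau$ and has $H_t$ leaves. Its objective is $R(t)=\mathcal L(t)+\lambda H_t$.

A *threshold guess* $S=(S_1,\dots,S_M)$ gives a finite, possibly empty, set of thresholds for each feature. The set $S_j$ cuts the line into intervals $(\theta,\theta']$ called *bins*. A product of bins is a *cell*. An *$S$-tree* uses only tests $x_j\le\theta$ with $\theta\in S_j$. A *reference model* for $S$ is any classifier $T$ that is constant on cells. This includes every ensemble whose splits lie in $S$, such as the one left after column elimination.

We call $X$ *$\kappa$-Gaussian* if it is jointly Gaussian and its covariance is positive definite with condition number at most $\kappa$. Trees are unaffected by strictly increasing continuous transformations of single features, so our results also hold after such transformations. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

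We work with population losses. For fixed $M$ and $\lambda>0$, only trees with at most $1+1/\lambda$ leaves can be optimal, and they form a class of finite VC dimension. Our statements about optimal objectives therefore hold on an i.i.d. training set, up to an error that tends to zero in probability as the set grows.

## 4 Methodology

We bound the price of a guess by converting an arbitrary tree into an $S$-tree. An exact optimizer run on $S$ attains an objective at least as good as that of the converted tree. Proofs of all theorems are in Appendix A.

### 4.1 Guessing with Independent Features

Our starting point is the standard random restriction argument, applied to bins.

**Theorem 4.1** (Guarantee for independent features). *Suppose the features are independent, and let $T$ be a reference model for $S$. For every tree $t$ there is an $S$-tree $t'$, with no more leaves and no greater depth, such that $\operatorname{dist}(t',T)\le\operatorname{dist}(t,T)$. Hence $R(t')\le R(t)+2\mathcal L(T)$.*

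That is, with independent features and an error-free reference, guessing loses nothing. The proof replaces each value by a random representative of its bin. With dependent features, this replacement changes the distribution of the data, and the argument fails.

### 4.2 Guessing with Correlated Gaussian Features

For correlated features we build a new tree. At each node of $t$, call the edge to the child with fewer leaves *light*, breaking ties arbitrarily. Define
$$A_j=\{x:\text{the path of }x\text{ takes a light edge at a node that tests feature }j\}.$$
A path has at most $\log_2H_t$ light edges, so each point lies in few of these sets. Let $A_j^\delta$ be the set of points that can be moved into $A_j$ by changing $x_j$ by at most $\delta$.

**Probing Algorithm** (parameters $\delta,\eta,k$).

1. *(Thin the guess.)* For each test $x_j\le\tau$ of $t$, keep the largest element of $S_j$ that is at most $\tau$ and the smallest that is at least $\tau$, when they exist. Call the bins of the kept thresholds *coarse bins*. Start with the box $B=\mathbb R^M$.
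2. *(Look for a probe.)* Feature $j$ is *open* if the side $B_j$ contains at least two coarse bins. A *probe* $(j,U)$ consists of an open feature and a nonempty initial or final run $U$ of the coarse bins of $B_j$, possibly all of them. It is *useful* if $\Pr[X\in A_j^\delta\mid X\in B,\ X_j\in U]\ge\eta$.
3. *(Split.)* If a useful probe exists, choose one by a fixed rule and test whether $x_j\in U$. If so, record a *hit* and use further splits to find the coarse bin of $x_j$. Update $B$ and return to Step 2.
4. *(Stop.)* When no probe is useful, or after $k$ hits, predict the more likely value of $T$ on $B$.

Hits are rare, because each has probability at least $\eta$ of finding one of the few sets $A_j^\delta$ that contain $X$. The main work is to show that $T$ is nearly constant on a box with no useful probe.

**Theorem 4.2** (Guarantee for Gaussian features). *Let $X$ be $\kappa$-Gaussian, let $T$ be a reference model for $S$, and let $t$ be any tree with $s\ge2$ leaves. For every $\gamma\in(0,1)$ there is an $S$-tree $t'$ with*
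$$\operatorname{dist}(t',T)\le36\sqrt\kappa\,\operatorname{dist}(t,T)+\gamma,\qquad \log_2H_{t'}\le\left(\frac{72\sqrt\kappa\,\log_2s}{\gamma}\right)^{2\kappa+3}.$$
*In particular, $\mathcal L(t')\le37\sqrt\kappa\,(\mathcal L(t)+\mathcal L(T))+\gamma$.*

That is, the thresholds of any accurate model support a tree of quasi-polynomial size whenever an accurate sparse tree exists. The theorem assumes nothing about the labels or about how $T$ was trained. Since the loss bound is multiplicative, it is informative when both losses are small.

The bound is also compatible with the lower-bound guess of McTavish et al. Their Theorem 4.3 charges for the union of the errors of $T$ and $t'$, which has mass at most $\mathcal L(T)+\operatorname{dist}(t',T)$. So that guess adds nothing to our bound on the objective, provided the depth limit admits $t'$.

## 5 When the Guess Is Wrong

Our examples address three questions about Theorem 4.2:

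1. Would polynomially many leaves suffice? (§5.1)
2. Must the loss grow with $\sqrt\kappa$? (§5.2)
3. Is a bound on the condition number enough without Gaussianity? (§5.3)

### 5.1 The Price in Leaves

**Theorem 5.1** (Superpolynomial price for every $\kappa>1$). *Fix $\kappa>1$, $\varepsilon\in(0,1/4)$ and $1<a<(\kappa+1)^2/(4\kappa)$. Let $D$ be an integer with $1-1/D>4\kappa a/(\kappa+1)^2$. For arbitrarily large $s$, there is a distribution with $\kappa$-Gaussian features such that:*

- *some ensemble $T$ of depth-$D$ trees has $\mathcal L(T)=0$;*
- *some tree with at most $s$ leaves has loss at most $\varepsilon$;*
- *every tree on the thresholds of $T$ with loss at most $1/2-\varepsilon$ has at least $\exp((\ln s)^a)$ leaves.*

In the example, the label is 1 when any of $m$ rare conjunctions holds. The ensemble has one tree per conjunction. A single tree on the same thresholds must start checking many conjunctions, and each false start duplicates the rest of the tree. An extra feature per conjunction, correlated with its inputs, screens out most false starts. These extra features carry no information about the label once the others are known, and the ensemble does not use them.

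For the depth-3 ensembles that McTavish et al. use on some datasets, the theorem gives a superpolynomial price whenever $\kappa>2+\sqrt3$.

**Corollary 5.1.1.** *For every $\kappa>1$ and $\varepsilon\in(0,1/4)$, there are a distribution with $\kappa$-Gaussian features, an error-free reference ensemble and a penalty $\lambda$ for which the optimal objective is at most $2\varepsilon$ before threshold guessing and at least $1/2-\varepsilon$ after it.*

To see this, take $\lambda=\varepsilon/s$ with $s$ so large that $\lambda\exp((\ln s)^a)\ge1$. At $\kappa=1$ the two objectives are equal, by Theorem 4.1.

### 5.2 The Price in Loss

**Theorem 5.2** (The factor $\sqrt\kappa$ is necessary). *For every $\kappa>1$, $\varepsilon>0$ and integer $H$, there is a distribution with $\kappa$-Gaussian features such that:*

- *some ensemble $T$ of stumps has $\mathcal L(T)=0$;*
- *some single stump has loss at most $2/(\pi\sqrt\kappa)$;*
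- *every tree on the thresholds of $T$ with at most $H$ leaves has loss at least $1/2-\varepsilon$.*

That is, the factor $37\sqrt\kappa$ in Theorem 4.2 cannot be reduced below $\pi\sqrt\kappa/4$, whatever function of $s$, $\kappa$ and $\gamma$ bounds the number of leaves.

### 5.3 Beyond Gaussian Features

Let $x_1,\dots,x_n,g$ be independent standard normals, with $n\ge2$. Add the feature $z=|g|\prod_i\operatorname{sign}(x_i)$ to $x_1,\dots,x_n$, and let the label be $\mathbf 1[z>0]$. Every feature is standard normal and the covariance is the identity. A stump on $z$ is perfect, and so is the reference model that computes the parity of the signs of the $x_i$.

In a tree on the thresholds of that model, every leaf that omits some $x_i$ is balanced, and every other leaf has mass $2^{-n}$. Such a tree with $H$ leaves has loss at least $(1-H2^{-n})/2$. So an assumption on the joint distribution is needed.

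## 6 Conclusion

For Gaussian features with a fixed condition number $\kappa>1$, the worst-case price of threshold guessing is quasi-polynomial in the number of leaves, with an exponent of order $\kappa$, and a factor of order $\sqrt\kappa$ in loss. The exact exponent lies between $(\kappa+1)^2/(4\kappa)$ and $2\kappa+3$ and remains open.

Our lower bounds use explicitly constructed ensembles. They limit every guarantee based on the accuracy of the reference model, but we have not shown that a particular boosting implementation produces these ensembles.

## A Theorems and Proofs

### A.1 Proof of Theorem 4.1

Let $\pi=\prod_j\pi_j$ be the law of $X$. For each feature $j$ and each bin $c$, independently draw a representative from $\pi_j$ conditioned on $c$. For a bin of mass zero, use any of its points. Let $r(x)$ replace each coordinate of $x$ by the representative of its bin, and let $t_r=t\circ r$.

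The coordinate $r(x)_j$ is a nondecreasing function of $x_j$ that is constant on bins. So each test $r(x)_j\le\tau$ is either constant or equivalent to a test $x_j\le\theta$ with $\theta\in S_j$. Thus $t_r$ is an $S$-tree with no more leaves and no greater depth than $t$.

If $X$ is independent of $r$, then $r(X)$ has law $\pi$ and lies in the same cell as $X$. Therefore
$$\mathbb E_r\,\pi(t_r\ne T)=\Pr[t(r(X))\ne T(r(X))]=\pi(t\ne T).\tag{1}$$
Take $t'=t_r$ for an $r$ that does no worse than the average. Then $\mathcal L(t')\le\mathcal L(T)+\operatorname{dist}(t,T)\le\mathcal L(t)+2\mathcal L(T)$. ∎

### A.2 Proof of Theorem 4.2

After translating and scaling, the law of $X$ is $\mu=N(0,Q^{-1})$ with $I/\kappa\preceq Q\preceq I$. We set
$$\ell=\log_2s,\quad \Gamma=\frac{72\sqrt\kappa\,\ell}{\gamma},\quad \beta=\Gamma^{-(2\kappa-1)},\quad \delta=\frac1{\kappa\sqrt{2\ell}},\quad \eta=\frac{\delta\,\Gamma^{-2\kappa}}{12\sqrt\kappa},\quad k=\left\lceil\frac{10\ell}{\eta\gamma}\right\rceil.$$
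For a probability measure $\nu$ and a set $E$, let $\operatorname{imp}_\nu(E)=\min\{\nu(E),1-\nu(E)\}$. We identify $T$ with the set $\{T=1\}$. Throughout, $Z$ is standard normal and boxes have nonempty interior.

We use two published results.

**Fact 1** (Bakry and Ledoux 1996; also a consequence of Caffarelli 2000). *Let $\nu$ be a probability measure with density $\exp(-|x|^2/(2\kappa)-V(x))$, where $V$ is convex with values in $\mathbb R\cup\{\infty\}$. If $\nu(E)\ge\Phi(u)$, then the $h$-neighborhood of $E$ has measure at least $\Phi(u+h/\sqrt\kappa)$.*

This covers $\mu$ conditioned on any box. Apply it to the sublevel sets of an $L$-Lipschitz function $F$, and let $\psi(z)$ be the $\Phi(z)$-quantile of $F$ under $\nu$. It follows that $F$ has the law of $\psi(Z)$, where $\psi$ is nondecreasing and $L\sqrt\kappa$-Lipschitz. In particular, $\operatorname{Var}_\nu F\le\kappa L^2$.

**Fact 2** (Nelson 1973). *If $Z,Z'$ are jointly normal and standard with correlation $\varrho$, then $\mathbb E[f(Z)g(Z')]\le\|f(Z)\|_{1+\varrho^2}\,\|g(Z')\|_2$.*

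Our first lemma supplies a hidden variable that makes the features independent but reveals little about any event.

**Lemma A.1.** *Let $\nu$ be $\mu$ conditioned on a box $B$. Let $X\sim\nu$ and $W=(I-Q)^{1/2}X+G$, where $G\sim N(0,I)$ is independent of $X$. The law $\pi_w$ of $X$ given $W=w$ is a product measure, and for every Borel set $E$:*

*(a) $\operatorname{imp}_\nu(E)\le9\sqrt\kappa\;\mathbb E\operatorname{imp}_{\pi_W}(E)$;*

*(b) $\mathbb E[\pi_W(E)^2]\le\nu(E)^{1+1/(2\kappa-1)}$.*

*Proof.* The density of $\pi_w$ is proportional to $\exp(-|x|^2/2+\langle(I-Q)^{1/2}w,x\rangle)\mathbf 1_B(x)$, which factorizes.

Let $C$ be a Borel set with $0<\Pr[W\in C]<1$, and define $F$ by $\Phi(F(x))=\Pr[(I-Q)^{1/2}x+G\in C]$. By the Neyman–Pearson lemma, $v\mapsto\Phi^{-1}(\Pr[v+G\in C])$ is 1-Lipschitz. So $F$ is $\sqrt{1-1/\kappa}$-Lipschitz. By Fact 1, $F(X)$ has the law of $\psi(Z)$ for a nondecreasing, $\sqrt{\kappa-1}$-Lipschitz function $\psi$.

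(a) Take $C=\{w:\pi_w(E)>1/2\}$, and let
$$\xi=\mathbb E\operatorname{imp}_{\pi_W}(E)=\Pr[\mathbf 1_E(X)\ne\mathbf 1_C(W)].$$
If $\Pr[W\in C]$ is 0 or 1, then $\xi\ge\operatorname{imp}_\nu(E)$ and we are done. Otherwise $\xi=\mathbb E|\mathbf 1_E(X)-\Phi(F(X))|$, so $E$ differs from $E_0=\{F>0\}$ on a set of measure at most $2\xi$.

It remains to show that $\operatorname{imp}_\nu(E_0)\le7\sqrt\kappa\,\xi$. We may assume that $\nu(E_0)=\Phi(-z_0)$ for a finite $z_0$. Then $\psi(z_0)=0$, so $|\psi|\le1$ within distance $\kappa^{-1/2}$ of $z_0$. Hence
$$\xi\ge\mathbb E\,\Phi(-|\psi(Z)|)\ge\Phi(-1)\Pr[|Z-z_0|\le\kappa^{-1/2}]\ge2\Phi(-1)e^{-1/2}\kappa^{-1/2}\varphi(z_0).$$
The last step uses $\varphi(z_0+h)+\varphi(z_0-h)\ge2\varphi(z_0)e^{-h^2/2}$. Since $\operatorname{imp}_\nu(E_0)=\Phi(-|z_0|)\le\sqrt{\pi/2}\,\varphi(z_0)$, the bound follows.

(b) We may assume that $\nu(E)=\Phi(-z_1)$ for a finite $z_1$. For any $C$ as above,
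$$\Pr[X\in E,\,W\in C]=\mathbb E[\mathbf 1_E(X)\,\Phi(F(X))]\le\mathbb E[\mathbf 1_{Z>z_1}\Phi(\psi(Z))].$$
Choose $\psi_0(z)=\sqrt{\kappa-1}\,z+c_0$ so that $\mathbb E\,\Phi(\psi_0(Z))=\Pr[W\in C]$. The function $\Phi\circ\psi_0-\Phi\circ\psi$ has Gaussian mean zero, and it has the sign of the nondecreasing function $\psi_0-\psi$. Its Gaussian integral over $\{z>z_1\}$ is therefore nonnegative, so we may replace $\psi$ by $\psi_0$ in the upper bound.

Let $Z'=(\sqrt{\kappa-1}\,Z+Z'')/\sqrt\kappa$, where $Z''$ is an independent standard normal. Then $\Phi(\psi_0(Z))=\Pr[Z'>z_2\mid Z]$ for $z_2=-c_0/\sqrt\kappa$. We have shown that
$$\Pr[X\in E,\,W\in C]\le\Pr[Z>z_1,\,Z'>z_2],\qquad\text{where }\Phi(-z_2)=\Pr[W\in C].$$
This also holds, with $z_2$ infinite, when $\Pr[W\in C]$ is 0 or 1.

Let $u(w)=\pi_w(E)$, and let $u^*$ be a nondecreasing function such that $u^*(Z')$ has the law of $u(W)$. Apply the inequality to $C=\{u>v\}$ and integrate over $v\in[0,1]$. Fact 2, with $\varrho^2=1-1/\kappa$, then gives
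$$\|u(W)\|_2^2=\mathbb E[\mathbf 1_E(X)u(W)]\le\mathbb E[\mathbf 1_{Z>z_1}u^*(Z')]\le\nu(E)^{\kappa/(2\kappa-1)}\|u(W)\|_2 .$$
Dividing and squaring proves (b). ∎

**Lemma A.2.** *Let $X,X'$ be independent samples from a product measure $\pi$, and let $t_1,t_2$ be trees. Call $j$ a conflict if exchanging $X_j$ and $X'_j$ changes both the leaf of $X$ in $t_1$ and the leaf of $X'$ in $t_2$. Then*
$$\Pr[t_1(X)\ne t_2(X')]\le\pi(t_1\ne t_2)+\sum_j\Pr[j\text{ is a conflict}].$$

*Proof.* Fix a leaf $\prod_jI_j$ of $t_1$ and a leaf $\prod_jI'_j$ of $t_2$. If $X$ and $X'$ reach these leaves, then $j$ is a conflict exactly when $X_j\notin I'_j$ and $X'_j\notin I_j$. So the probability of reaching them with no conflict is
$$\prod_j\big[\pi_j(I_j)\pi_j(I'_j)-\pi_j(I_j\setminus I'_j)\pi_j(I'_j\setminus I_j)\big]=\prod_j\pi_j(I_j\cap I'_j)\,\pi_j(I_j\cup I'_j).$$
This is at most the measure of the intersection of the two leaves. Sum over pairs of leaves with different labels. ∎

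We now record three properties of $t$.

- **(P1)** $\sum_j\mathbf 1_{A_j}\le\ell$ everywhere. Each light edge at least halves the number of leaves below the current node.
- **(P2)** If two points differ only in coordinate $j$ and reach different leaves, then one of them lies in $A_j$. Their paths separate at a node that tests $j$, and one takes the light edge.
- **(P3)** Each coarse bin of feature $j$ either is a bin of $S$, or has the property that all tests of $t$ on feature $j$ are constant on it. Indeed, if a threshold of $t$ lies in its interior, then Step 1 kept the endpoints of the bin of $S$ around that threshold.

**Lemma A.3.** $\sum_j\mu(A_j^\delta)\le5\ell$.

*Proof.* Membership in $A_j$ depends only on the leaf. By (P2), on any line in direction $j$, the points outside $A_j$ all reach one leaf, so they form an interval. Thus $A_j$ meets the line in the whole line or in at most two disjoint half-lines.

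Given the other coordinates, $X_j$ is normal with variance $1/Q_{jj}\ge1$. So a half-line of conditional probability $\Phi(-u)$, when extended by $\delta$, has conditional probability at most
$$\Phi(-u+\delta)=\int_u^\infty\varphi(v)\,e^{v\delta-\delta^2/2}\,dv\le e^{1+\delta^2/2}\,\Phi(-u)+\Phi(-1/\delta)\le4\Phi(-u)+\frac1{2s}.$$
Here we split the integral at $v=\delta+1/\delta$ and used $\delta^2\le1/(2\ell)$. Hence $\mu(A_j^\delta)\le4\mu(A_j)+1/s$. Fewer than $s$ of the sets $A_j$ are nonempty, so by (P1) the sum is at most $4\ell+1\le5\ell$. ∎

A tree cannot cheaply test whether $x_j$ lies in a narrow bin in the middle of its range, so probes use runs that reach an end of $B_j$. The next lemma shows that little is lost by this.

**Lemma A.4.** *Let $B$ be a box reached by the algorithm, and let $\nu=\mu(\cdot\mid B)$. Suppose that $j$ is open and that some coarse bin $c\subseteq B_j$ has $\nu(A_j\mid x_j\in c)\ge\beta$. Then there is a useful probe.*

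*Proof.* Let $y_0$ be the point of the closure of $c$ nearest to the median of $x_j$ under $\nu$. Reflecting the axis if necessary, we may assume that $y_0$ is at least the median and that $c$ extends at least as far above $y_0$ as below it. Let $U$ consist of $c$ and the coarse bins of $B_j$ above it. Either $y_0=\inf c$ or $y_0$ is the median, so $\nu(x_j\in U)\le2\nu(x_j>y_0)$.

Let $J=(y_0,y_0+\delta/2]\cap B_j\subseteq U$ and $h=\delta/(2\sqrt\kappa)\le1$. Write $\nu(x_j>y_0)=\Phi(-u)$ with $u\ge0$. By Fact 1 and the log-concavity of $\Phi$,
$$\frac{\nu(x_j>y_0+\delta/2)}{\nu(x_j>y_0)}\le\frac{\Phi(-u-h)}{\Phi(-u)}\le2\Phi(-h)\le1-\frac{2h}3 .$$
Therefore $\nu(x_j\in J)\ge\frac{\delta}{6\sqrt\kappa}\,\nu(x_j\in U)$. To show that $(j,U)$ is useful, it now suffices to prove
$$\nu(A_j^\delta\cap\{x_j\in U\})\ge\tfrac12\,\Gamma^{-2\kappa}\,\nu(x_j\in J).\tag{2}$$

If $J\subseteq c$, the left side is at least $\beta\,\nu(x_j\in c)$, and (2) holds.

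Otherwise $c\subseteq[y_0-\delta/2,\,y_0+\delta/2]$. Let $\nu_y$ be the law of the other coordinates given $x_j=y$. Choose $y\in c$ such that the slice $E=\{x_{-j}:(y,x_{-j})\in A_j\}$ has $\nu_y(E)\ge\beta$. Every $y'\in J$ satisfies $|y-y'|\le\delta$, so $\{y'\}\times E\subseteq A_j^\delta$.

We compare $\nu_{y'}(E)$ with $\nu_y(E)$. Let $v$ be the $j$th column of $Q$ without its diagonal entry, so $|v|\le1$. Relative to a fixed measure, $\nu_y$ has density $\exp(-y\langle v,x_{-j}\rangle-\Lambda(y))$, and this formula defines $\nu_y$ for all real $y$. Each $\nu_y$ satisfies the hypothesis of Fact 1, so $\Lambda''(y)=\operatorname{Var}_{\nu_y}\langle v,x_{-j}\rangle\le\kappa$. For $q=2\kappa$, convexity of $\kappa y^2/2-\Lambda(y)$ gives
$$\ln\int\Big(\frac{d\nu_y}{d\nu_{y'}}\Big)^qd\nu_{y'}=\Lambda\big(y'+q(y-y')\big)-q\Lambda(y)+(q-1)\Lambda(y')\le\frac{\kappa\,q(q-1)\delta^2}2 .$$
By Hölder's inequality,
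$$\nu_{y'}(E)\ge\beta^{q/(q-1)}e^{-\kappa q\delta^2/2}=\Gamma^{-2\kappa}e^{-1/(2\ell)}\ge\tfrac12\Gamma^{-2\kappa}.$$
Integrating over $y'\in J$ proves (2). ∎

**Lemma A.5.** *Let $B$ be a box reached by the algorithm at which no probe is useful, and let $\nu=\mu(\cdot\mid B)$. Then*
$$\operatorname{imp}_\nu(T)\le36\sqrt\kappa\;\nu(t\ne T)+\gamma/2 .$$

*Proof.* Take $W$ and $\pi_w$ from Lemma A.1, and fix $w$. Draw $X,X'$ from $\pi_w$, and draw two rounding maps $r,r'$ for $\pi_w$ and the bins of $S$ as in Appendix A.1, all independently.

By (1), each of $t_r$ and $t_{r'}$ has expected distance $\pi_w(t\ne T)$ from $T$. Their expected distance from each other is at most twice that. Applying Lemma A.2 to $t_r,t_{r'}$ and averaging over $r,r'$ gives
$$\operatorname{imp}_{\pi_w}(T)\le\Pr[T(X)\ne T(X')]\le4\,\pi_w(t\ne T)+\sum_j\Pr[j\text{ is a conflict}].\tag{3}$$

By (P3), moving $x_j$ within a coarse bin never changes the leaf in $t_r$. So only open features can be conflicts.

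Fix an open $j$. For a value $y$ in the coarse bin $c$, let $\alpha(y)=\pi_w(A_j\mid x_j\in c)$. By (P3) and the independence of the coordinates, this number is unchanged if $c$ is replaced by the bin of $S$ that contains $y$. Hence $\Pr[r(y,X_{-j})\in A_j]=\alpha(y)$.

Condition on $X_j=y$ and $X'_j=y'$. By (P2), the exchange changes the leaf of $X$ in $t_r$ with probability at most $\alpha(y)+\alpha(y')$. The same holds for $X'$ in $t_{r'}$. These two events are independent, since the first depends on $(r,X_{-j})$ and the second on $(r',X'_{-j})$. Therefore
$$\Pr[j\text{ is a conflict}]\le\mathbb E\big[(\alpha(X_j)+\alpha(X'_j))^2\big]\le4\sum_c\pi_w(x_j\in c)\,\pi_w(A_j\mid x_j\in c)^2,$$
where $c$ runs over the coarse bins of $B_j$.

Now average over $W$. Weighting the law of $W$ by $\pi_W(x_j\in c)$ amounts to conditioning on $x_j\in c$. So Lemma A.1(b), applied to the box $B\cap\{x_j\in c\}$, gives
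$$\mathbb E\big[\pi_W(x_j\in c)\,\pi_W(A_j\mid x_j\in c)^2\big]\le\nu(x_j\in c)\,\nu(A_j\mid x_j\in c)^{1+1/(2\kappa-1)}.$$
No probe is useful, so $\nu(A_j\mid x_j\in c)<\beta$ by Lemma A.4. Since $\beta^{1/(2\kappa-1)}=1/\Gamma$, the right side is at most $\nu(A_j\cap\{x_j\in c\})/\Gamma$. By (P1), these terms sum over $j$ and $c$ to at most $\ell/\Gamma$.

Thus (3) yields $\mathbb E\operatorname{imp}_{\pi_W}(T)\le4\nu(t\ne T)+4\ell/\Gamma$. Lemma A.1(a) completes the proof, because $36\sqrt\kappa\,\ell/\Gamma=\gamma/2$. ∎

*Proof of Theorem 4.2.* First run the algorithm with no limit on hits. It terminates, because each probe removes a coarse bin from some side of $B$. Averaging Lemma A.5 over its leaves shows that the resulting $S$-tree is at distance at most $36\sqrt\kappa\operatorname{dist}(t,T)+\gamma/2$ from $T$.

A feature is no longer open after a hit. So for fixed $j$, the sets $B\cap\{x_j\in U\}$ arising from all probes of $j$ in this tree are disjoint. By usefulness and Lemma A.3,
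$$\eta\;\mathbb E[\text{number of hits}]\le\sum_{\text{probes}}\mu\big(A_j^\delta\cap B\cap\{x_j\in U\}\big)\le\sum_j\mu(A_j^\delta)\le5\ell .$$
By Markov's inequality, $k$ or more hits occur with probability at most $\gamma/2$. The tree $t'$ that stops after $k$ hits therefore satisfies the stated bound on distance. The bound on loss follows from the triangle inequality.

A leaf of $t'$ is determined by the ordered list of pairs (feature, coarse bin) found by its hits. Indeed, we can replay the algorithm from this list: a probe $(j,U)$ is a hit exactly when the next pair is $(j,c)$ with $c\subseteq U$. Step 1 keeps at most $2(s-1)$ thresholds, so at most $4(s-1)$ pairs can occur. Hence $H_{t'}\le(4s)^k$, and
$$\log_2H_{t'}\le3\ell k\le\frac{33\,\ell^2}{\eta\gamma}\le\frac{561\,\kappa^{3/2}\ell^{5/2}}{\gamma}\,\Gamma^{2\kappa}\le\Gamma^{2\kappa+3}.\qquad∎$$

### A.3 Proof of Theorem 5.1

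**Distribution.** Let $\rho=(\kappa-1)/(\kappa+1)$, so that $1-\rho^2=4\kappa/(\kappa+1)^2$. There are $m$ independent blocks, and all asymptotics are for $m\to\infty$. Block $b$ has independent standard normal features $x_{b,1},\dots,x_{b,D}$ and one more feature
$$z_b=\frac{\rho}{\sqrt D}\sum_{i=1}^Dx_{b,i}+\sqrt{1-\rho^2}\;g_b,$$
where $g_b$ is an independent standard normal. The covariance has eigenvalues $1-\rho$, $1$ and $1+\rho$, so its condition number is $\kappa$.

Call block $b$ *active* if $x_{b,i}>\theta$ for all $i$, and let $Y=1$ exactly when some block is active. Write $p=\Phi(-\theta)$ and $q=p^D$, and choose $\theta$ so that $(1-q)^m=1/2$. Then
$$\tfrac12\le mq\le\ln2,\qquad p=\Theta(m^{-1/D}),\qquad D\theta^2=(2+o(1))\ln m.$$

**Reference model.** The indicator that a block is active is a tree of depth $D$. Let $T$ predict 1 when the sum of these $m$ trees exceeds $1/2$. Then $\mathcal L(T)=0$. The guess $S$ consists of the threshold $\theta$ on each $x_{b,i}$.

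**A small unrestricted tree.** Fix $u>0$ with $\Phi(-u)\le\varepsilon/2$. Let $\tau=\rho\sqrt D\,\theta-u$ and $k=\lceil2m\Phi(-\tau)/\varepsilon\rceil$. Since $\Phi(-\tau)=m^{-\rho^2+o(1)}$, we have $k=m^{1-\rho^2+o(1)}$.

The tree visits the blocks in order. It skips block $b$ if $z_b\le\tau$. Otherwise it *inspects* the block, testing $x_{b,1},x_{b,2},\dots$ until one is at most $\theta$, and it predicts 1 if none is. It predicts 0 after $k$ failed inspections or after the last block.

An error requires one of two events:

- Some active block has $z_b\le\tau$. This forces $g_b<-u$, so it has probability at most $mq\,\Phi(-u)\le\varepsilon/2$.
- More than $k$ blocks have $z_b>\tau$. By Markov's inequality, this has probability at most $\varepsilon/2$.

So the loss is at most $\varepsilon$. A leaf is determined by the list of inspected blocks and their outcomes. The number of leaves is therefore at most $s:=(1+m(D+1))^k$, and
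$$\ln s=m^{1-\rho^2+o(1)}.\tag{4}$$

**Trees on the guessed thresholds.** An $S$-tree reads independent bits that equal 1 with probability $p$, and $p\le1/2$ for large $m$. Suppose it has $H$ leaves. We may assume that no path reads a bit twice. Let $h=\lfloor\varepsilon m/2\rfloor$. A leaf deeper than $h$ has probability at most $(1-p)^h$. So cutting the tree at depth $h$, with arbitrary labels on the new leaves, changes its loss by at most $He^{-ph}$.

We bound the loss of the cut tree by giving it more information. Whenever it reads a bit, reveal the whole block. At the end, reveal further blocks until exactly $h$ have been revealed.

With probability $(1-q)^h$, no revealed block is active. Given any such outcome, $Y=1$ with probability $1-(1-q)^{m-h}\le1/2$, so either prediction errs with at least this probability. The loss of the cut tree is thus at least
$$(1-q)^h-(1-q)^m\ge\tfrac12-hq\ge\tfrac12-\tfrac\varepsilon2 .$$
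If the original tree has loss at most $1/2-\varepsilon$, it follows that $H\ge(\varepsilon/2)e^{ph}$. Hence $\ln H=\Omega(m^{1-1/D})$. Since $1-1/D>a(1-\rho^2)$, equation (4) gives $\ln H\ge(\ln s)^a$ for all large $m$. ∎

### A.4 Proof of Theorem 5.2

Use one block from Appendix A.3 with $n$ in place of $D$. Its features are $x_1,\dots,x_n$ and $z$. We have $\arccos\rho=2\arctan(\kappa^{-1/2})<2/\sqrt\kappa$. Choose a step function $f$ with finitely many steps such that $\mathbb Ef(Z)=0$, $\mathbb Ef(Z)^2=1$, and $\rho_f=\mathbb E[Zf(Z)]$ is close enough to 1 that $\arccos(\rho\rho_f)<2/\sqrt\kappa$.

Let $V=n^{-1/2}\sum_if(x_i)$ and $Y=T=\mathbf 1[V>0]$. Then $T$ is an ensemble of stumps with zero loss and no threshold on $z$.

As $n\to\infty$, the pair $(V,z)$ converges in law to a pair of standard normals with correlation $\rho\rho_f$. The loss of the stump $\mathbf 1[z>0]$ therefore tends to $\arccos(\rho\rho_f)/\pi<2/(\pi\sqrt\kappa)$.

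An $S$-tree with at most $H$ leaves uses fewer than $H$ of the $x_i$. Let $V'$ be $V$ with those terms removed. Then $V'$ is independent of the tree's prediction, and $|V-V'|\le H\|f\|_\infty/\sqrt n$. The law of $V'$ depends only on the number of removed terms and converges to the standard normal. Hence the loss of the tree tends to $1/2$, uniformly over all such trees. Taking $n$ large enough proves the theorem. ∎
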